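# Function-Specific Minimax Bounds for k-Monotone Estimation in the Sup-norm

Claude

*Autonomous unpublished manuscript*

**Abstract**—Over a Hölder class of order $r\in(k-1,k]$, the sup-norm minimax risk of $k$-monotone regression is known to be of order $(\log n/n)^{r/(2r+1)}$. This paper establishes a nonasymptotic lower bound at each individual $k$-monotone function, with no smoothness assumption. For Gaussian errors, an equispaced design, and loss measured on a compact subset of $(0,1)$, the bound is an explicit functional of the $k$th derivative. Whenever this functional is below the noise level, one estimator, which uses only $k$ and the data, attains it up to a factor depending on $k$ alone. Under two sample size conditions, we also determine the minimax risk on all of $[0,1]$, up to such a factor, for every concave modulus of continuity of the $(k-1)$th derivative. Finally, the logarithmic factor is shown to disappear for Hölder orders $0<r\le k-1$.

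## I. INTRODUCTION

The $k$-monotone constraint asks that the $k$th derivative of a function be nonnegative. It reduces to monotonicity for $k=1$ and to convexity for $k=2$; see [1], [11] for its role in statistics. Extending the convex case [17], Lebair and Shen [16] proved that the sup-norm minimax risk over $k$-monotone functions of Hölder order $r\in(k-1,k]$ is eventually at least a constant times $(\log n/n)^{r/(2r+1)}$. The estimator of [15] attains this rate. The same rate holds without the constraint [19], where the asymptotic constant is also known [7], [14].

A worst-case rate does not say how hard a given function is to estimate. Function-specific theory is available for monotone and convex functions at a single point [2], [3], [4], and for monotone functions under quadratic loss up to logarithmic factors [6]. In the sup-norm, the closest work is that of Dümbgen [8], who obtained sharp asymptotic bounds for confidence bands at a fixed $C^k$ function when $k=1,2$. Function-specific sup-norm bounds for convex regression under adaptive sampling appear in [18]. We know of no earlier result giving the local sup-norm risk up to constants at nonsmooth functions, even for $k=1,2$.

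This paper provides such a result for every $k$, on compact subsets of $(0,1)$ and when the risk is below the noise level. It has two main ingredients. The first is a local quantity that measures how far a $k$-monotone function can be perturbed on a short interval. For $k\ge3$ this differs from the error of local polynomial approximation. The second is an estimator that selects its scale without a threshold, so that it pays a logarithm only when the function requires one. We also sharpen the theorem of [16] into a two-sided finite sample bound for arbitrary concave moduli of continuity. Our constants are not optimized, and we make no claim of computational efficiency.

Section II states the main results. The hypotheses are built in Section III and the estimator in Section IV. Section V proves the main results, and Section VI derives their consequences.

*Notation:* We write $\|g\|_A:=\sup_{x\in A}|g(x)|$, $\|g\|_\infty:=\|g\|_{[0,1]}$, and $[i:j]:=\{i,\dots,j\}$. The length of an interval $J$ is $|J|$. The space of polynomials of degree less than $k$ is $\Pi$, and $E_k(f,J):=\inf_{p\in\Pi}\|f-p\|_J$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $k$ and may change between occurrences. The relation $a\asymp b$ means $cb\le a\le Cb$.

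## II. PROBLEM FORMULATION

Fix $k\in\mathbb N$. Let $\mathcal S_1$ be the set of nondecreasing functions on $[0,1]$. For $k\ge2$, let $\mathcal S_k$ be the set of continuous functions on $[0,1]$ whose $k$th distributional derivative on $(0,1)$ is a nonnegative measure. In both cases $\mu_f$ denotes this measure. Each $\mathcal S_k$ is a convex cone whose members have nonnegative $k$th divided differences. We observe

$$y_i=f(x_i)+\sigma\epsilon_i,\qquad x_i=i/n,\quad i\in[0:n],\tag{1}$$

where the $\epsilon_i$ are independent standard normal variables. The law of $y$ is $P_f$, with expectation $\mathbb E_f$.

Set
$$m:=\lfloor (k-1)/2\rfloor,\qquad B:=(m+1)(4k+3),\qquad \ell:=2B+3.$$
A *cell* is a dyadic interval $I=[\alpha,\alpha+h)\subset[0,1)$. Its two enlargements are
$$I^*:=[\alpha-Bh,\ \alpha+(B+1)h],\qquad I^{**}:=[\alpha-(B+1)h,\ \alpha+(B+2)h].$$
The cell is *interior* if $I^{**}\subset(0,1)$. For $z\in\mathbb R^m$, let $q_z(s):=\prod_{i=1}^m(s-z_i)^2$, with $q_z\equiv1$ if $m=0$. For $f\in\mathcal S_k$ and an interior cell $I$, define

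$$\rho_f(I):=|I|^{k-1-2m}\min_{z\in\mathbb R^m}\int_{I^*}q_z\,d\mu_f .\tag{2}$$

For all other cells, set $\rho_f(I):=\infty$. The minimum in (2) is attained with every $z_i\in I^*$. If $k\le2$, then $\rho_f(I)=|I|^{k-1}\mu_f(I^*)$. If $k=3,4$, the minimum is the mass of $\mu_f$ on $I^*$ times its variance there.

Let $A\subset(0,1)$ be nonempty and compact. A *$t$-cover* of $A$ is a family $\mathcal P$ of cells that covers $A$ and satisfies

$$\rho_f(I)\le t\ \text{ for all }I\in\mathcal P,\qquad \sum_{I\in\mathcal P}\exp\Big(-\frac{n|I|t^2}{\sigma^2}\Big)\le e^{-1}.\tag{3}$$

A $t$-cover is also a $t'$-cover for each $t'>t$. Our benchmark is

$$\Psi_n(f,A):=\inf\{t>0:\ A\text{ has a }t\text{-cover}\}\in[\sigma/\sqrt n,\infty].$$

**Theorem II.1.** *Let $k,n\in\mathbb N$, $\sigma>0$, and $f\in\mathcal S_k$. Let $A\subset(0,1)$ be nonempty and compact, and write $\Psi:=\Psi_n(f,A)$ and $\bar\Psi:=\min\{\Psi,\sigma\}$.*

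*(i) There are $f_1,\dots,f_M\in\mathcal S_k$ such that*
$$c\bar\Psi\le\|f_j-f\|_A\le\|f_j-f\|_\infty\le\bar\Psi,\qquad \Big\|P_f-\frac1M\sum_{j=1}^MP_{f_j}\Big\|_{TV}\le\frac12.$$
*With $f_0:=f$, every estimator $\hat f$, constrained or not, satisfies*
$$\max_{j\in[0:M]}\mathbb E_{f_j}\|\hat f-f_j\|_A\ge c\bar\Psi.$$

*(ii) If $\Psi<\sigma$, the estimator $\tilde f$ in (10), which depends only on $k$ and the data, satisfies*
$$\mathbb E_g\|\tilde f-g\|_A\le C\big(\Psi+\|g-f\|_\infty\big)$$
*for every bounded $g:[0,1]\to\mathbb R$.*

*(iii) Suppose $\Psi<\sigma$. If finitely many $g_j\in\mathcal S_k$ all satisfy $\|g_j-f\|_A\ge C\Psi$, then every mixture of the $P_{g_j}$ is at total variation distance at least $3/5$ from $P_f$.*

Thus, when $\Psi<\sigma$, the minimax risk over $\{g\in\mathcal S_k:\|g-f\|_\infty\le\Psi\}$ is of order $\Psi$, and $\tilde f$ attains it without knowing $f$, $A$, or $\sigma$. Parts (i) and (iii) show that $\Psi$ is intrinsic. Up to constants, it is the largest distance at which a mixture of $k$-monotone alternatives can be confused with $f$. If $f$ is continuous, (5) below gives $\Psi_n(f,A)\to0$, so $\Psi<\sigma$ for all large $n$.

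The second result concerns classes of functions and the whole interval. Write
$$R_n(\mathcal F):=\inf_{\hat f}\sup_{f\in\mathcal F}\mathbb E_f\|\hat f-f\|_\infty.$$
Let $\omega:(0,1]\to(0,\infty)$ be continuous, concave, and nondecreasing, so that $\omega(h)/h$ is nonincreasing. Let $\mathcal S_k(\omega)$ consist of the $f\in\mathcal S_k$ such that
$$|f^{(k-1)}(x)-f^{(k-1)}(x')|\le\omega(|x-x'|)$$
whenever $x\neq x'$ and both derivatives exist. For $r\in(k-1,k]$ and $\gamma:=r-k+1$, the choice $\omega(h)=Lh^\gamma$ gives the class $\mathcal S_{k,H}(r,L)$ of [16].

**Theorem II.2.** *Suppose $n\omega(1)^2\ge\sigma^2$, and let $b\in(0,1]$ be the unique solution of*

$$n\,b^{2k-1}\omega(b)^2=\sigma^2\log\frac{e\,\omega(1)}{\omega(b)}.\tag{4}$$

*Put $\psi:=b^{k-1}\omega(b)$. If $\psi\le c\sigma$, then $R_n(\mathcal S_k(\omega))\asymp\psi$. The same holds when the infimum is restricted to estimators in $\mathcal S_k$. All constants depend only on $k$.*

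For the lower bounds we construct hypotheses $f_j=f+v_j$, $j\in[1:M]$, such that:

- **(C1)** $f$ and each $f_j$ lie in the class under study, and no two $v_j$ are nonzero at the same point;
- **(C2)** $\|v_j\|_A\ge\delta$;
- **(C3)** $\sum_{i=0}^nv_j(x_i)^2\le\frac12\sigma^2\log(eM)$.

The following standard $\chi^2$ argument (cf. [20, Chapter 2]) applies for every $M\ge1$. It also allows $A=[0,1]$.

**Lemma II.3.** *Under (C1)–(C3), the mixture $\bar P:=M^{-1}\sum_{j=1}^MP_{f_j}$ satisfies $\|P_f-\bar P\|_{TV}\le1/2$. Every estimator has risk at least $\delta/8$ at one of $f,f_1,\dots,f_M$.*

*Proof.* The vectors $(v_j(x_i))_i$ are orthogonal, so
$$\chi^2(\bar P,P_f)=\frac1{M^2}\sum_{j=1}^M\Big(e^{\sum_iv_j(x_i)^2/\sigma^2}-1\Big)\le\frac{\sqrt{eM}-1}{M}\le\frac e4<1.$$
The first claim follows from $\|P_f-\bar P\|_{TV}\le\frac12\sqrt{\chi^2}$. For $G:=\{\|\hat f-f\|_A\ge\delta/2\}$, we then have $P_f(G)+\bar P(G^c)\ge1/2$. Hence $P_f(G)\ge1/4$, or $P_{f_j}(G^c)\ge1/4$ for some $j$. On $G^c$, condition (C2) gives $\|\hat f-f_j\|_A\ge\delta/2$. ∎

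## III. CONSTRUCTION OF HYPOTHESIS FUNCTIONS

When working on a single interior cell, we change variables affinely so that
$$I=[0,1),\qquad I^*=[-B,B+1],\qquad W:=I^{**}=[-B-1,B+2].$$
This leaves function values and $\rho_f(I)$ unchanged, and $|W|=\ell$. For $k\ge2$, put $K(x,s):=(x-s)_+^{k-1}/(k-1)!$.

In the original variables, every interior cell satisfies

$$\rho_f(I)\le C|I|^{k-1}\mu_f(I^*)\le C\,E_k(f,I^{**}).\tag{5}$$

For the second inequality, integrate $(f-p)^{(k)}$, where $p\in\Pi$, against a smooth cutoff that equals one on $I^*$ and is supported in $I^{**}$.

### A. Construction of Auxiliary Functions

We first perturb $f$ near a single cell. The argument uses the duality between moment problems and one-sided polynomial approximation that underlies the Chebyshev–Markov–Stieltjes inequalities [12]. See [13] for related uses of moment theory in $k$-monotone approximation.

**Lemma III.1.** *Let $k\ge2$.*

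*(a) For $x\in W$ and $z\in W^m$, there is $p\in\Pi$ with $\|p\|_W\le C$ and $|K(x,s)-p(s)|\le Cq_z(s)$ for all $s\in W$.*

*(b) If $Q\in\Pi$ is nonnegative on $W$, there is $z\in(I^*)^m$ with $Q\ge c\|Q\|_W\,q_z$ on $I^*$.*

*Proof.* (a) If $m=0$, take $p=0$. Otherwise, the derivative of $K(x,\cdot)$ of order $2m-1\le k-2$ is $C$-Lipschitz on $W$. Let $p$ be the Hermite interpolant of $K(x,\cdot)$ at the $2m$ zeros of $q_z$. The interpolation error is $q_z(s)$ times a divided difference of order $2m$, which is bounded by $C$. The bound on $\|p\|_W$ follows.

(b) Assume $Q\not\equiv0$, and let $\zeta_i$ be its complex roots. For $s\in I^*$ and $s'\in W$, we have $|s'-\zeta_i|\le|s-\zeta_i|+\ell$. Hence
$$Q(s)\ge\|Q\|_W\prod_i\frac{|s-\zeta_i|}{|s-\zeta_i|+\ell}.$$
A real root outside the interior of $W$ contributes a factor of at least $1/(1+\ell)$. The other roots form at most $m$ pairs, each consisting of two conjugate roots or two equal real roots. Both members of a pair have the same nearest point $z_j$ in $I^*$, and each contributes at least $|s-z_j|/(2\ell)$. If there are fewer than $m$ pairs, set the remaining $z_j$ to zero and use $|s|\le2\ell$. ∎

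**Lemma III.2.** *Let $f\in\mathcal S_k$, let $I$ be any cell, and let $x\in I\cap(0,1)$ and $0<t<\rho_f(I)$. There is a function $v$, vanishing outside $I^{**}$, such that*
$$f+v\in\mathcal S_k,\qquad \|v\|_\infty\le t,\qquad |v(x)|\ge ct.$$

*Proof.* **Case 1:** $I=[\alpha,\alpha+h)$ is not interior. If $\alpha+(B+2)h\ge1$, take
$$v(s):=t\Big(\frac{(s-\alpha+h)_+}{(B+3)h}\Big)^k.$$
Otherwise $\alpha-(B+1)h\le0$, and we take
$$v(s):=(-1)^kt\Big(\frac{(\alpha+2h-s)_+}{(B+3)h}\Big)^k.$$
In both cases $v\in\mathcal S_k$, $\|v\|_\infty\le t$, and $|v(x)|\ge(B+3)^{-k}t$.

**Case 2:** $I$ is interior and $k=1$. Write $I^{**}=[\beta_1,\beta_2]$, so that $f(\beta_2)-f(\beta_1)>t$. If $f(\beta_2)-f(x)\ge t/2$, let $v:=(f(x)+t/2-f)_+$ on $[x,\beta_2]$ and $v:=0$ elsewhere. Otherwise, let $v:=-(f-f(x)+t/2)_+$ on $[\beta_1,x]$ and $v:=0$ elsewhere.

**Case 3:** $I$ is interior and $k\ge2$. Rescale, put $\rho:=\rho_f(I)$, and let $\mu$ be the restriction of $\mu_f$ to $I^*$. Consider a finite measure $\nu\ge0$ on $W$ that gives the same integral as $\mu$ to every $p\in\Pi$. Define
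$$v_\nu(x'):=\int K(x',s)\,(\nu-\mu)(ds).$$
Then $v_\nu$ is continuous, vanishes outside $W$, and has $k$th derivative $\nu-\mu$. Thus $f+v_\nu\in\mathcal S_k$. Let $z$ attain the minimum in (2). Since $q_z\in\Pi$, Lemma III.1(a) yields

$$\|v_\nu\|_\infty\le C\int q_z\,d(\nu+\mu)=2C\rho.\tag{6}$$

We next find such a $\nu$ with $|v_\nu(x)|\ge c\rho$. Let $\mathcal C\subset\mathbb R^{k+1}$ be the convex cone of vectors
$$\int\big(1,s,\dots,s^{k-1},K(x,s)\big)\,\nu(ds),$$
where $\nu$ now ranges over all finite nonnegative measures on $W$. This cone is closed, because the first coordinate bounds the mass and the integrands are continuous. Let $w\in\mathcal C$ be the vector of $\mu$, and let $\mathbf e$ be the last coordinate vector.

Suppose $\delta>0$ is such that neither $w+\delta\mathbf e$ nor $w-\delta\mathbf e$ lies in $\mathcal C$. Separating $w\pm\delta\mathbf e$ from $\mathcal C$ gives $p\in\Pi$ and $\beta\in\mathbb R$ with
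$$p+\beta K(x,\cdot)\ge0\ \text{ on }W,\qquad\int\big(p+\beta K(x,\cdot)\big)\,d\mu\pm\beta\delta<0.$$
Necessarily $\pm\beta<0$. After normalizing $|\beta|=1$, we obtain $p_+,p_-\in\Pi$ such that $p_-\le K(x,\cdot)\le p_+$ on $W$ and
$$\int(p_+-p_-)\,d\mu<2\delta.$$
The polynomial $Q:=p_+-p_-$ is nonnegative on $W$, and
$$\|Q\|_W\ge\min_{x'\in[0,1]}E_k\big(K(x',\cdot),W\big)=:c>0.$$
The minimum is positive because $K(x',\cdot)$ depends continuously on $x'$ and is never a polynomial on $W$. Lemma III.1(b) now gives $2\delta>c'\rho$, where $c'>0$ depends only on $k$.

Consequently, for $\delta=c'\rho/2$, one of $w\pm\delta\mathbf e$ lies in $\mathcal C$. The corresponding $\nu$ has the required moments and satisfies $|v_\nu(x)|=\delta$. Take $v:=t\,v_\nu/(C'\rho)$, where $C':=\max\{1,2C\}$ with $C$ from (6). Since $t/(C'\rho)\le1$, convexity gives $f+v\in\mathcal S_k$. ∎

### B. Construction of the Hypotheses

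For a given level $t$, put $a_I:=n|I|t^2/\sigma^2$, and call a cell *rough* if $\rho_f(I)>t$. The cell $[0,1)$ is always rough.

**Lemma III.3.** *If $0<t<\Psi_n(f,A)$, there are $M\ge1$ rough cells $J_1,\dots,J_M$ that meet $A$, have pairwise disjoint $J_j^{**}$, and satisfy $a_{J_j}\le C\log(eM)$.*

*Proof.* If some rough cell $J$ meeting $A$ has $a_J\le2$, take $M=1$. Otherwise, the maximal nonrough cells that meet $A$ form a cover $\mathcal P$ of $A$. Their parents are rough and meet $A$, so $a_I>1$ for all $I\in\mathcal P$.

Since $t<\Psi_n(f,A)$, we have $\sum_{I\in\mathcal P}e^{-a_I}>e^{-1}$. Distinct values of $a_I$ differ by a factor of at least two, and $\sum_{j\ge0}e^{-2^j/2}<2$. Hence some value $a$ is shared by more than $e^{a/2}/(2e)$ members of $\mathcal P$.

These members have $N\ge e^{a/2}/(4e)$ distinct parents $J$, each with $a_J=2a\le4\log(4eN)$. Sort the parents by position modulo $2B+4$ and keep the largest class. It contains $M\ge N/(2B+4)$ cells, and their enlargements $J^{**}$ are disjoint. ∎

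Now take $t:=\frac12\min\{\Psi_n(f,A),\sigma\}$. For each $J_j$, apply Lemma III.2 at a point of $J_j\cap A$, and call the resulting function $v_j^\circ$. The hypotheses are

$$f_j:=f+\theta v_j^\circ,\qquad j\in[1:M],\tag{7}$$

where $\theta\in(0,1]$ will depend only on $k$.

## IV. CONSTRUCTION OF THE ESTIMATOR

Call a cell $I$ *usable* if it is interior and $|I|\ge1/n$. Its *blocks* are the translates $I+j|I|$, $j\in[-B:B]$. Each block contains at least $n|I|/2$ design points. For a function or data vector $u$, average $u$ over the design points of each block, and let $\langle u\rangle_I$ be the largest absolute value of these averages. This is a seminorm.

### A. A Stability Inequality

**Lemma IV.1.** *There is $C_1=C_1(k)$ such that, for all $f,g\in\mathcal S_k$, all usable $I$, and all $x\in I$,*
$$|g(x)-f(x)|\le C_1\big(\langle g-f\rangle_I+\rho_f(I)\big).$$

*Proof.* Rescale, and put $u:=g-f$, $\tau:=\langle u\rangle_I$, and $\rho:=\rho_f(I)$.

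If $k=1$, then $g(x)$ is at most the average of $g$ on the block to the right of $I$. That average is at most $f(x)+\rho+\tau$. The block to the left gives the lower bound. From now on, let $k\ge2$, and let $z$ attain the minimum in (2).

(1) *The function $u$ is small on one block on each side of $I$.* On either side of $I$, divide the $B$ blocks into $m+1$ groups of $4k+3$ consecutive blocks. Some group has no $z_i$ in its interior. Removing its two end blocks and taking the closure leaves an interval $T=[j-2k,j+2k+1]$ on which $q_z\ge1$. Hence $\mu_f(T)\le\rho$, and the function
$$F(s):=\int_TK(s,s')\,\mu_f(ds')$$
satisfies $0\le F\le C\rho$ on $T$.

The function $w:=u+F$ is continuous and has $k$th derivative $\mu_g$ inside $T$. It is therefore $k$-monotone on $T$. With $\tau':=\tau+C\rho$, each block of $T$ contains a point where $w\le\tau'$ and a point where $w\ge-\tau'$.

Let $s\in[j,j+1]$. Choose one node $\xi_i$ in each of the $k$ blocks that start at $j-2,j-4,\dots,j-2k$. With $\mathcal L_i$ the Lagrange basis for these nodes,
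$$w(s)=\sum_{i=1}^k\mathcal L_i(s)w(\xi_i)+w[\xi_1,\dots,\xi_k,s]\prod_{i=1}^k(s-\xi_i).$$
The last term is nonnegative. The nodes are at least one unit apart, so $|\mathcal L_i(s)|\le C$. The sign of $\mathcal L_i(s)$ does not depend on where the nodes lie within their blocks. We can thus choose each node so that $\mathcal L_i(s)w(\xi_i)\ge-C\tau'$, which gives $w(s)\ge-C\tau'$.

Moving one node to the block that starts at $j+2$ makes the last term nonpositive. The same argument then gives $w(s)\le C\tau'$. We have found unit intervals $T_-,T_+\subset I^*$, to the left and right of $I$ and disjoint from its closure, such that
$$\|u\|_{T_-\cup T_+}\le C(\tau+\rho).$$

(2) *Passing from $T_\pm$ to $x$.* Let $\chi$ be a smooth function with values in $[0,1]$ that equals one between $T_-$ and $T_+$ and vanishes beyond them. We may take its first $k$ derivatives bounded by $C$. For $p\in\Pi$, the function $(\chi p)^{(k)}$ is supported in $T_-\cup T_+$. Integration by parts gives

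$$\Big|\int\chi p\,d(\mu_g-\mu_f)\Big|\le C\|p\|_W(\tau+\rho).\tag{8}$$

Likewise, $(-1)^k(\chi K(x,\cdot))^{(k)}$ is the unit mass at $x$ plus a function that is bounded by $C$ and supported in $T_-$. Therefore

$$\Big|u(x)-\int\chi K(x,\cdot)\,d(\mu_g-\mu_f)\Big|\le C(\tau+\rho).\tag{9}$$

Apply (8) to $q_z$, and use $\int\chi q_z\,d\mu_f\le\rho$. This gives
$$\int\chi q_z\,d(\mu_g+\mu_f)\le C(\tau+\rho).$$
Finally, write $K(x,\cdot)=p+(K(x,\cdot)-p)$, with $p$ from Lemma III.1(a). In the integral in (9), the first part is bounded by (8) and the second by the last display. ∎

### B. The Estimator

For a usable cell $I$ and $x\in I$, define
$$U_I(x):=\sup_{g\in\mathcal S_k}\big\{g(x)-C_1\langle y-g\rangle_I\big\},\qquad D_I(x):=\inf_{g\in\mathcal S_k}\big\{g(x)+C_1\langle y-g\rangle_I\big\}.$$
Let $I_1\supset I_2\supset\cdots$ be the finitely many usable cells that contain $x$. Set

$$\tilde f(x):=\min_i\,\max\big\{U_{I_i}(x),\,D_{I_1}(x),\dots,D_{I_i}(x)\big\},\tag{10}$$

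and put $\tilde f(x):=0$ if there is no such cell.

Estimates with one-sided bias were used for $k\le2$ in [2], [3], [8]. The form of (10) recalls the min-max formula of isotonic regression, its penalized extension [5], and the intersection of confidence intervals rule [10]. Unlike the last two, it has no tuning parameter.

**Lemma IV.2.** *For every $f\in\mathcal S_k$, every usable $I$, and every $x\in I$,*
$$|\tilde f(x)-f(x)|\le C_1\Big(\rho_f(I)+\max_{J\supseteq I,\ J\text{ usable}}\langle y-f\rangle_J\Big).$$

*Proof.* Put $Z_J:=\langle y-f\rangle_J$. Taking $g=f$ gives one side of each inequality below. Lemma IV.1 and the triangle inequality give the other:
$$-C_1Z_J\le U_J(x)-f(x)\le C_1(\rho_f(J)+Z_J),$$
$$-C_1(\rho_f(J)+Z_J)\le D_J(x)-f(x)\le C_1Z_J.$$
Let $I=I_j$. The choice $i=j$ in (10) proves the upper bound on $\tilde f(x)-f(x)$. For the lower bound, the maximum in (10) is at least $U_{I_i}(x)$ when $i\le j$, and at least $D_{I_j}(x)$ when $i>j$. ∎

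**Remark IV.3** (Preserving the constraint). The map $y\mapsto\tilde f$ is Lipschitz in the sup-norm, so its loss is measurable. Given $A$ and $\eta>0$, any estimator $\check f$ with this property can be made $k$-monotone. Round $y$ to a sufficiently fine lattice. At each lattice point, fix a member of $\mathcal S_k$ that is within $\eta/2$ of being closest to $\check f$ in $\|\cdot\|_A$. By the triangle inequality, the new estimator has loss at most $2\|\check f-f\|_A+\eta$ at every $f\in\mathcal S_k$.

## V. PROOFS OF THE MAIN RESULTS

### A. Proof of Theorem II.1

(i) The hypotheses (7) satisfy (C1), and they satisfy (C2) with $\delta=c\theta t$. Each $J_j^{**}$ contains at most $\ell n|J_j|+1$ design points. Since $t\le\sigma$, Lemma III.3 gives
$$\sum_i\big(\theta v_j^\circ(x_i)\big)^2\le\theta^2\sigma^2(\ell a_{J_j}+1)\le C\theta^2\sigma^2\log(eM).$$
Thus (C3) holds for a small $\theta=\theta(k)$, and Lemma II.3 applies.

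(ii) Choose $t$ with $\Psi<t<\min\{2\Psi,\sigma\}$, and let $\mathcal P$ be a $t$-cover. By (3), each $I\in\mathcal P$ has $a_I\ge1$. Hence $|I|\ge1/n$, and $I$ is usable. Let $Z$ be the maximum of $\langle\sigma\epsilon\rangle_J$ over the usable cells $J$ that contain a member of $\mathcal P$.

For $\lambda\ge1$, the Gaussian tail bound gives
$$P\big(\langle\sigma\epsilon\rangle_J>2\lambda t\big)\le2(2B+1)e^{-\lambda^2a_J}.$$
The cells containing $I$ have $a_J=2^ja_I$ with $j\ge0$. Since $a_I\ge1$,
$$\sum_{j\ge0}e^{-\lambda^22^ja_I}\le2e^{-\lambda^2a_I}\le2e^{1-\lambda^2}e^{-a_I}.$$
Summing over $\mathcal P$ and using (3), we obtain

$$P(Z>2\lambda t)\le4(2B+1)e^{-\lambda^2},\qquad\lambda\ge1.\tag{11}$$

In particular, $\mathbb EZ\le Ct$. Under $P_g$, we have $\langle y-f\rangle_J\le\|g-f\|_\infty+\langle\sigma\epsilon\rangle_J$. Lemma IV.2 therefore yields
$$\|\tilde f-g\|_A\le C_1(t+Z)+(C_1+1)\|g-f\|_\infty.$$
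Taking expectations proves (ii).

(iii) Keep $t$ and $\mathcal P$, and fix $\lambda=\lambda(k)\ge1$ so that the right side of (11) is at most $1/5$. Let $G$ be the event that $\langle y-f\rangle_I\le2\lambda t$ for all $I\in\mathcal P$. Then $P_f(G)\ge4/5$.

If $g\in\mathcal S_k$ and $\|g-f\|_A>C_1(4\lambda+1)t$, Lemma IV.1 gives a cell $I\in\mathcal P$ with $\langle g-f\rangle_I>4\lambda t$. Under $P_g$, the event $G$ then forces $Z>2\lambda t$. Thus $P_g(G)\le1/5$, which proves (iii). ∎

### B. Proof of Theorem II.2

The upper bound rests on the following lemma, whose constants may also depend on $D$.

**Lemma V.1.** *Let $\mathcal F\subset\mathcal S_k$, $b\in(0,1]$, $\psi>0$, and $\Lambda,D\ge1$, with $nb\psi^2=\sigma^2\Lambda$. Suppose every $f\in\mathcal F$ satisfies:*

*(a) $E_k(f,J)\le D\psi$ for all intervals $J\subset[0,1]$ with $|J|\le\ell b$;*

*(b) for each dyadic $h>b$, the sum of $\rho_f(I)$ over the interior cells of length $h$ is at most $D\psi e^\Lambda(h/b)^{k-1}$.*

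*If $A_b:=[\ell b,1-\ell b]$ is nonempty, then $\Psi_n(f,A_b)\le C\psi$ for all $f\in\mathcal F$. If $\psi\le c\sigma$, then $R_n(\mathcal F)\le C\psi$, and this bound is attained by an estimator in $\mathcal S_k$.*

*Proof.* Let $t:=\lambda\psi$, with $\lambda\ge2$ large. A cell of length at most $b$ that meets $A_b$ is interior. By (5) and (a), it is not rough. Hence the maximal nonrough cells meeting $A_b$ form a cover $\mathcal P$, and their parents are rough cells longer than $b$.

Consider the dyadic length $h\in(2^jb,2^{j+1}b]$, where $j\ge0$. At most $2B+4$ cells of this length are not interior. Together with (b), this shows that at most $Ce^\Lambda2^{jk}$ of them are rough. Their children have $a_I\ge2^{j-1}\lambda^2\Lambda$. Since $\Lambda\ge1$,
$$\sum_{I\in\mathcal P}e^{-a_I}\le C\sum_{j\ge0}2^{jk}e^{\Lambda(1-2^{j-1}\lambda^2)}\le C\sum_{j\ge0}2^{jk}e^{1-2^{j-1}\lambda^2}.$$
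This is at most $e^{-1}$ for a large $\lambda=\lambda(k,D)$, which proves the first claim.

Now let $\psi\le c\sigma$. On $A_b$ use $\tilde f$, whose risk there is at most $C\psi$ by Theorem II.1(ii). On each of the two end intervals $J$ of length $\min\{\ell b,1/2\}$, use the least squares fit from $\Pi$.

Here $n|J|\ge nb/2\ge1/(2c^2)$. For small $c$, the sup-norm on $J$ and the empirical $L_2$-norm are therefore equivalent on $\Pi$, with constants depending only on $k$. The expected error on $J$ is thus at most
$$C\big(E_k(f,J)+\sigma/\sqrt{nb}\big)\le C\psi.$$
Remark IV.3, applied on $[0,1]$ with $\eta=\psi$, makes the combined estimator $k$-monotone. ∎

Let $\Lambda:=\log(e\,\omega(1)/\omega(b))$. The left side of (4) increases strictly from $0$ to $n\omega(1)^2$, and the right side is nonincreasing with value $\sigma^2$ at $b=1$. Thus $b$ is well defined, and $nb\psi^2=\sigma^2\Lambda$.

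*Upper bound.* For $f\in\mathcal S_k(\omega)$, Taylor's formula gives $E_k(f,J)\le|J|^{k-1}\omega(|J|)$. This implies (a) with $D=\ell^k$. Moreover, $\mu_f((0,1))\le\omega(1)$, and the intervals $I^*$ of one length have bounded overlap. By (5), the sum in (b) is at most
$$Ch^{k-1}\omega(1)\le C\psi e^\Lambda(h/b)^{k-1}.$$
Hence Lemma V.1 applies with $D=D(k)$.

*Lower bound.* We space the perturbations sparsely, adapting the idea of [16], [17]. Let $M:=\lfloor\omega(1)/\omega(b)\rfloor$. Then $1\le M\le1/b$ and $\Lambda\le2\log(eM)$. Put $J_j:=(j-1)/M+[0,b]$ for $j\in[1:M]$. Let $f^{(k)}$ equal $\omega(b)/(6b)$ on $\bigcup_jJ_j$ and zero elsewhere.

An interval of length $h\le b$ has $\mu_f$-mass at most $h\omega(b)/(6b)\le\omega(h)/6$. An interval of length $h>b$ overlaps at most $hM+2$ of the $J_j$, so its mass is at most
$$\frac{(hM+2)\,\omega(b)}6\le\frac{h\omega(1)+2\omega(h)}6\le\frac{\omega(h)}2.$$
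Therefore every $g$ with absolutely continuous $g^{(k-1)}$ and $0\le g^{(k)}\le2f^{(k)}$ belongs to $\mathcal S_k(\omega)$.

Fix a smooth $\phi$ supported in $(0,1)$ with $\|\phi\|_\infty=1$, and set
$$v_j(x):=\theta\psi\,\phi\Big(\frac{x-(j-1)/M}{b}\Big).$$
Since $|v_j^{(k)}|\le C\theta\,\omega(b)/b$, condition (C1) holds for a small $\theta=\theta(k)$. Condition (C2) holds on $[0,1]$ with $\delta=\theta\psi$. Finally, $\psi\le\sigma$ gives
$$\sum_iv_j(x_i)^2\le\theta^2(nb+1)\psi^2\le4\theta^2\sigma^2\log(eM),$$
so (C3) holds for small $\theta$. Lemma II.3 completes the proof. ∎

## VI. IMPLICATIONS AND EXTENSIONS

The first corollary contains [16, Theorem II.1]. It gives the dependence on all parameters and remains valid at the endpoint $r=k-1$.

**Corollary VI.1.** *Let $r\in[k-1,k]$, $\gamma:=r-k+1$, $\omega(h):=Lh^\gamma$, and $N:=nL^2/\sigma^2\ge1$. Then*
$$R_n(\mathcal S_k(\omega))\asymp L\Big(\frac{1+\gamma\log N}{N}\Big)^{\frac r{2r+1}},$$
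*provided that the right side is at most $c\sigma$. The constants depend only on $k$.*

*Proof.* Here $\Lambda=1+\gamma\log(1/b)$ and $b^{2r+1}=\Lambda/N$. Hence
$$(2r+1)(\Lambda-1)+\gamma\log\Lambda=\gamma\log N.$$
Since $0\le\gamma\log\Lambda\le\Lambda-1$, we get $\Lambda\asymp1+\gamma\log N$. Apply Theorem II.2 with $\psi=Lb^r$. ∎

For $k=2$ and $\gamma=0$, this gives the rate $n^{-1/3}$ for Lipschitz convex functions. The bounds for confidence bands in [8] and for least squares in [9] have order $(\log n/n)^{1/3}$. Intermediate behavior also occurs. For $k=2$ and $\omega(h)=1/(2+\log(1/h))$, Theorem II.2 gives the rate $(\log\log n/(n\log n))^{1/3}$.

In the remaining results $n\to\infty$, and constants may depend on everything except $n$. For $r>0$ and $d:=\lceil r\rceil$, let $H_L^r$ be the class of functions whose $(d-1)$th derivative is Hölder with exponent $r-d+1$ and constant $L$. The results of [16] cover $r>k-1$. We now settle the other orders.

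**Corollary VI.2.** *If $0<r\le k-1$ and $L>0$, then $R_n(\mathcal S_k\cap H_L^r)\asymp n^{-r/(2r+1)}$.*

*Proof.* Take $\Lambda=1$, $b^{2r+1}=\sigma^2/(nL^2)$, and $\psi=Lb^r$. Condition (a) of Lemma V.1 follows from $E_k(f,J)\le L|J|^r$.

If $r=k-1$, then $\mu_f((0,1))\le2L$. If $r<k-1$, the cutoff argument for (5) gives, for $s\le1/4$,
$$\mu_f([s,2s])\le Cs^{1-k}E_k(f,[0,3s])\le CLs^{r-k+1}.$$
The same holds near $1$, and we sum over $s=h,2h,\dots,1/4$. In both cases $\mu_f([h,1-h])\le CLh^{r-k+1}$. The sum in (b) is thus at most $CLh^r\le C\psi(h/b)^{k-1}$, and Lemma V.1 gives the upper bound.

For the lower bound, take $f=0$, $M=1$, and $v_1(x):=\theta\psi\big((x-1+b)_+/b\big)^k$. For small $\theta$, this function lies in $\mathcal S_k\cap H_L^r$ and satisfies (C3). It satisfies (C2) on $[0,1]$ with $\delta=\theta\psi$. ∎

The next corollary shows that the rate of [16] already occurs at fixed functions. When $r=k$, it occurs at every function of the class that is nontrivial on $A$.

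**Corollary VI.3.** *Let $A\subset(0,1)$ be a nondegenerate compact interval, and let $f\in\mathcal S_{k,H}(r,L)$ with $r\in(k-1,k]$. Suppose that*
$$\liminf_{h\downarrow0}h^{-\gamma}\mu_f([x-h,x+h])>0$$
*on a subset of $A$ of positive $\mu_f$-measure. Then $\Psi_n(f,A)\asymp(\log n/n)^{r/(2r+1)}$. For $r=k$, the assumption holds whenever $f$ does not agree on $A$ with a member of $\Pi$.*

*Proof.* The upper bound follows from Lemma V.1, since $A\subset A_b$ for large $n$.

For the lower bound, the assumption provides $\kappa>0$ and $S\subset A$ with $\mu_f(S)>0$ such that $\mu_f([x-h,x+h])\ge\kappa h^\gamma$ for all $x\in S$ and $h\le1$. Let $I$ be an interior cell of length $h$ that meets $S$. Then $\mu_f(I^*)\ge\kappa h^\gamma$. The $\eta h$-neighborhoods of any $m$ points carry mass at most $mL(2\eta h)^\gamma$, which is at most $\kappa h^\gamma/2$ for a small fixed $\eta$. Hence $\rho_f(I)\ge ch^r$.

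Take a $t$-cover with $t=2\Psi_n(f,A)$. Its cells that meet $S$ have length at most $Ct^{1/r}$, and hence mass at most $Ct^{\gamma/r}$. There are thus at least $ct^{-\gamma/r}$ of them. By (3),
$$nt^{2+1/r}\ge c\log(1/t)-C.$$
The upper bound gives $\log(1/t)\ge c\log n$ for large $n$, and the lower bound follows. The last assertion follows from the Lebesgue differentiation theorem. ∎

For $r<k$, the assumption is met when $\mu_f$ is a small multiple of a self-similar Cantor measure of dimension $\gamma$ supported in $A$. Splines behave quite differently.

**Corollary VI.4.** *Let $A\subset(0,1)$ be nonempty and compact, and let $f\in\mathcal S_k$ have finitely supported $\mu_f$. If $k\ge3$, then $\Psi_n(f,A)\asymp n^{-1/2}$. If $k=2$ and $\mu_f(A)>0$, then $\Psi_n(f,A)\asymp n^{-1/3}$.*

*Proof.* Let $k\ge3$, so that $m\ge1$. All sufficiently short cells meeting $A$ are interior and have at most one atom in $I^*$. For these, $\rho_f(I)=0$. A fixed finite family of such cells is a $t$-cover with $t=C\sigma/\sqrt n$, while $\Psi_n\ge\sigma/\sqrt n$ always.

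Let $k=2$. In any $t$-cover, a cell containing an atom has $t\ge\rho_f(I)\ge c|I|\ge c\sigma^2/(nt^2)$. This is the lower bound. The upper bound follows from Lemma V.1, applied as in Section V-B with constant $\omega$. ∎

Thus, for $k\ge3$, the estimator $\tilde f$ recovers each fixed $k$-monotone spline of degree $k-1$ with simple knots at the parametric rate in $\|\cdot\|_A$. It needs no information about the knots.

## VII. CONCLUSION

We have determined the local sup-norm risk of $k$-monotone regression at each function, up to constants depending only on $k$. The result holds on compact subsets of $(0,1)$ whenever the benchmark $\Psi_n$ is below the noise level, and one estimator without tuning parameters attains it. The same tools give finite sample minimax rates on $[0,1]$ for concave moduli of continuity. They also show that the logarithmic factor in [16] is absent for Hölder orders $0<r\le k-1$.
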